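# K-out-of-N Oblivious Transfer over Discrete Memoryless Channels: All-but-One Capacity for Large N and Extreme Ratios K/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-out-of-$N$ oblivious transfer (OT) between an honest-but-curious server and client. Shekofteh and Chou showed that its capacity over a binary erasure channel with parameter $\epsilon$ is $\min\big(\frac{K\epsilon}{N-K},1-\epsilon\big)$. We extend each branch of this formula to arbitrary finite memoryless channels, in an extreme range of $K/N$. The main result is exact: if some capacity-achieving input distribution has connected support in the confusability graph, then the $(N-1)$-out-of-$N$ OT capacity equals the Shannon capacity for every sufficiently large $N$. For every channel, we also determine the limit of the OT capacity as $K/N\to1$ and its first-order term as $K/N\to0$. For the binary symmetric channel we give an explicit threshold on $N$; at crossover probability $0.1$, every $N\ge42$ suffices.

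## I. Introduction

In $K$-out-of-$N$ OT, a client obtains $K$ of a server's $N$ files. The selection must stay hidden from the server, and the other files from the client. A noisy channel makes this possible with information-theoretic security, and the OT capacity [2], [3] is the largest number of bits delivered per channel use.

Shekofteh and Chou [1] determined this capacity for the binary erasure channel (BEC), for all $K$ and $N$. For a generalized erasure channel (GEC) with erasure probability at least $(N-K)/N$, they showed that it equals the Shannon capacity. Their scheme needs outputs that are equally likely under all inputs, so it gives rate zero on the binary symmetric channel (BSC) and the Z-channel.

Without erasures, exact results are scarce even for 1-out-of-2 OT. They include some typewriter channels [2], [6]. For the BSC, the lower bounds of Suda and Watanabe [5] and Koyama and Watanabe [6] do not meet the upper bound of Rao and Prabhakaran [4].

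Our contributions are:

1. the exact $(N-1)$-out-of-$N$ capacity for large $N$, under a connectivity condition that we also show to be necessary for attaining the limiting value;
2. a converse for all channels and all $(K,N)$, with matching asymptotic achievability as $K/N\to1$ and as $K/N\to0$;
3. an explicit threshold on $N$ for every BSC with crossover probability in $(0,1/2)$.

Reaching the Shannon capacity exactly, at a fixed $N$, raises three difficulties.

- **Creating erasures.** Emulating erasures by repetition wastes mutual information. We instead give the server many candidate outputs, at most one of which is real. We then express the candidates through independent components, so that each candidate ignores one component.
- **Hiding the real output.** The server must decode the candidates without recognizing the real one. We combine hashing with a sublinear number of secure comparisons.
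- **Paying for the keys.** These steps consume keys that are stronger than the OT being built. We show that a finite sequence of rounds regenerates them with no loss of rate.

The idea of letting the server decode candidate outputs is the reverse reconciliation of [6], which treats two candidates under an additive symmetry condition. Our component construction uses the tribes function of Ben-Or and Linial [10], and Lemma 1 uses the XOR pattern of coded caching [11]. The converse is a weighted form of the bound in [4]. Its two extreme cases correspond to the entropy bounds in [1], [2], [7].

Section II gives the model and Section III the results. Sections IV and V prove achievability and the converse, and Section VI concludes.

## II. Problem Statement

We use the model of [1] with a general channel $W:\mathcal X\to\mathcal Y$ on finite alphabets. We assume that the rows of $W$ are distinct, since merging equal rows does not affect any OT capacity. Logarithms are binary, $h$ is the binary entropy, and $[N]=\{1,\dots,N\}$.

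**Definition 1.** The server holds independent uniform files $F_1,\dots,F_N\in\{0,1\}^k$. The client holds an independent uniform $K$-subset $\mathcal Z\subset[N]$, where $1\le K<N$. Both have private randomness. The server uses $W$ adaptively $n$ times, with inputs $X^n$ and outputs $Y^n$. Unlimited public discussion is allowed, with transcript $\Pi$. Let $\mathsf S$ consist of the files and the server's randomness, and let $\mathsf C$ consist of $\mathcal Z$, $Y^n$ and the client's randomness. The client computes $\hat F_{\mathcal Z}$ from $(\mathsf C,\Pi)$.

**Definition 2.** A rate $R$ is achievable if some sequence of protocols satisfies $Kk/n\to R$ and
$$\mathbb P[\hat F_{\mathcal Z}\ne F_{\mathcal Z}]\to0,\qquad I(\mathcal Z;\mathsf S,\Pi)\to0,\qquad I(F_{\mathcal Z^c};\mathsf C,\Pi)\to0 .$$
The supremum of achievable rates is $C_{K,N}$.

**Definition 3.** Two inputs are *confusable* if some output has positive probability under both. This defines a graph on $\mathcal X$. An input distribution $P$ is *connected* if its support induces a connected subgraph. Set
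$$C_*=\sup_{P\text{ connected}}I(X;Y),\qquad H_*=\max_P H(X|Y).$$

By continuity, $C_*$ is the largest Shannon capacity of $W$ restricted to a connected component of the graph.

## III. Main Results

### A. Capacity result for $K=N-1$

**Theorem 1.** For every channel $W$, $C_{N-1,N}\to C_*$ as $N\to\infty$. Moreover:

(i) If a connected distribution attains $C_*$, then there is a finite $N_0(W)$ such that
$$C_{N-1,N}=C_*\qquad\text{for all }N\ge N_0(W).$$

(ii) Otherwise, $C_{K,N}<C_*$ for all $K<N$.

*Proof.* See Sections IV and V.

**Corollary 1.** If every two inputs are confusable, then $C_{N-1,N}=\max_PI(X;Y)$ for all sufficiently large $N$.

This covers every channel with positive entries, and the Z-channel. The corresponding result in [1] requires a GEC with positive erasure probability.

**Example 1.** Let inputs $0$ and $1$ be received without noise, and let a third input produce a uniform bit. Then $C_*=1$, and case (ii) applies.

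### B. Bounds for general $K$

**Theorem 2.** For every channel $W$, every $K<N$, and every test channel $P_{Q|X}$ with finite output alphabet,
$$C_{K,N}\le\max_P\Big[I(X;Y|Q)+\frac K{N-K}I(X;Q|Y)\Big],\qquad Q-X-Y .$$
In particular,
$$C_{K,N}\le\min\Big(\frac{K}{N-K}H_*,\;C_*\Big).\tag{1}$$

*Proof.* See Section V-A.

For a BEC, the right side of (1) is the capacity formula of [1]. The next theorem shows that (1) is asymptotically tight at both ends for every channel.

**Theorem 3.** Fix $W$ and let $\rho=K/N$. The following hold uniformly in $(K,N)$.

(i) $C_{K,N}\to C_*$ as $\rho\to1$. In case (i) of Theorem 1, $C_{K,N}=C_*-O(1-\rho)$.

(ii) As $\rho\to0$,
$$C_{K,N}=\frac K{N-K}\Big(H_*-O\big(\rho\log\tfrac1\rho\big)\Big).$$
For $K=1$, the error term inside the parentheses is $O(2^{-cN})$ for some $c=c(W)>0$.

*Proof.* See Appendix B.

### C. Explicit thresholds for the BSC

The value of $N_0(W)$ in our general proof is very large. For the BSC, a separate construction gives an explicit value.

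**Theorem 4.** Consider a BSC with crossover probability $0<p<1/2$. Define
$$\beta=2p(1-p),\qquad g=\lceil1/\beta\rceil,\qquad T=\Big\lceil\frac{h(\beta)}{1-2h(p)+h(\beta)}\Big\rceil .$$
Then $C_{N-1,N}=1-h(p)$ for all $N\ge(g+1)g^T$. Conversely, $C_{K,N}<1-h(p)$ whenever $K/N<(1-2p)^2$.

*Proof.* See Appendix C.

**Example 2.** For $p=0.1$, $0.2$ and $0.25$, the sufficient thresholds are $42$, $80$ and $108$.

## IV. Achievability of Theorem 1

An error probability or variational distance is *negligible* if it vanishes faster than every inverse polynomial in the block length. Files have $O(n)$ bits, so negligible errors imply the conditions of Definition 2 by continuity of conditional entropy.

**Proposition 1.** Let $P$ be connected. For all sufficiently large $N$, every rate below $I(X;Y)$ is achievable for $(N-1)$-out-of-$N$ OT, with negligible errors.

Assume $I(X;Y)>0$. Write $r=H(Y|X)$, and let $\omega\in[N]$ be the index of the unrequested file. Rounding of lengths is omitted.

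### A. Preliminaries

A *hash* is the value of a uniformly random function, chosen independently and published by the server. For $m$ i.i.d. copies of finite random variables and $0<\Delta\le m$, the following standard facts [12], [13] hold with error $O(2^{-c\Delta^2/m})$. Here $c>0$ depends only on the single-letter law, and the error bound comes from Hoeffding's inequality.

- **(H1)** Suppose hashes of $A_1^m,\dots,A_j^m$ have lengths satisfying $\sum_{i\in\mathcal J}\ell_i\le mH(A_{\mathcal J}|B)-\Delta$ for all nonempty $\mathcal J$. Then they are jointly uniform and independent of $B^m$ and the hash functions.
- **(H2)** $A^m$ can be recovered from $B^m$ and a hash of length $mH(A|B)+\Delta$.

We also need an *auxiliary OT* of some positive rate. Let distinct inputs $x,x'$ have a common output $y$. As in [8], the two-letter inputs $(x,x')$ and $(x',x)$ form a GEC of positive capacity with erasure symbol $(y,y)$. Run the GEC scheme of [1, Appendix B], using (H1) and (H2) with $\Delta$ linear in $m$. For any fixed $K'<N'$, this gives $K'$-out-of-$N'$ OT of $\ell$-bit strings from $O(\ell)$ channel uses, with errors exponentially small in $\ell$.

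**Definition 4.** An *$e$-key of size $v$* is a family of strings $\kappa_\Omega$ held by the server, one for each $e$-subset $\Omega\subset[N]$, of common length $vn/\binom{N-1}{e}+o(n)$. The parties *share* a collection of keys if, up to negligible error:

- the law of the server's view does not depend on $\omega$;
- the client can compute every string $\kappa_\Omega$ with $\omega\notin\Omega$;
- for each $\omega$, the *hidden* strings, those with $\omega\in\Omega$, are jointly uniform and independent of the client's view.

The client therefore knows about $vn$ bits of a key of size $v$. A shared $1$-key, used as one-time pads for the files, gives $(N-1)$-out-of-$N$ OT of $vn+o(n)$ bits in total.

Keys with the same $e$ can be split and concatenated. Each step below uses only fresh randomness and the strings that it consumes. Unconsumed hidden strings thus remain independent of everything the step produces.

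**Lemma 1.** For $1\le e\le N-2$, a shared $(e+1)$-key can be converted by public discussion into a shared $e$-key of the same size.

*Proof.* Split each $\kappa_\Omega$ into $e+1$ equal pieces $\kappa_{\Omega,i}$, $i\in\Omega$. For each $e$-set $\Gamma$, the server publishes $\bigoplus_{i\notin\Gamma}\kappa_{\Gamma\cup\{i\},i}$ and keeps $N-e-1$ of the summands as the new string $\kappa_\Gamma$.

If $\omega\notin\Gamma$, the client lacks only one summand and recovers it. If $\omega\in\Gamma$, all summands are hidden, so the new string is uniform given the sum. Different sets $\Gamma$ use different pieces. The size is unchanged because $\binom{N-1}{e}\frac{N-e-1}{e+1}=\binom{N-1}{e+1}$. ∎

The next lemma supplies the candidate outputs.

**Lemma 2.** Suppose $X^m$, i.i.d. with law $P$, has been sent over $W$. Let $\mathcal R,\Omega\subset[N]$ be disjoint. Using $mr$ bits of $\kappa_\Omega$ (none if $\Omega=\emptyset$) and $o(m)$ further channel uses, the server can obtain a sequence $\hat Y^m$ such that, up to negligible error:

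1. $\hat Y^m$ is the client's output if $\omega\in\mathcal R$, and a fresh output of $W$ on input $X^m$ otherwise;
2. the server's new observations can be simulated from $\hat Y^m$ and its earlier view, without knowing $\omega$;
3. the client learns only a hash of $\hat Y^m$ of length $mr-m^{2/3}$ if $\omega\notin\Omega$, and learns nothing if $\omega\in\Omega$.

This can be repeated on the same block with disjoint sets $\mathcal R$.

*Proof.* The server publishes a hash function with $mr+m^{2/3}$ output bits. Call the first $mr-m^{2/3}$ bits the prefix.

If $\omega\in\mathcal R$, the client sends the prefix of the hash of its output, XORed with the pad from $\kappa_\Omega$. Otherwise it sends a uniform string. The server removes the pad and treats the result as the prefix. By (H1), a true prefix is uniform given $X^m$ and the hash function, so the prefix has the correct law in either case. The client knows the prefix if $\omega\notin\Omega$. If $\omega\in\Omega$, the prefix is independent of the client's view.

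The remaining $2m^{2/3}$ bits are produced one at a time. The server computes the probability $\theta$ that the next hash bit of a genuine output is $1$, given $X^m$ and the preceding bits. Let $\ell=\lceil\log^2m\rceil$. If $\omega\notin\mathcal R$, the client picks $t$ uniformly from $\{0,\dots,2^\ell-1\}$. If $\omega\in\mathcal R$, it sets $t=-1$ when its true bit is $1$, and $t=2^\ell$ otherwise. The parties privately compute $\mathbf 1\{t<\lfloor2^\ell\theta\rfloor\}$, with output to the server alone.

A Boolean circuit of size $O(\ell)$ can be evaluated with perfect honest-but-curious privacy from $O(\ell)$ ideal bit OTs [9]. We implement each by the auxiliary OT with $O(\ell)$ channel uses. The total cost is $O(m^{2/3}\ell^2)=o(m)$, and the total error is negligible.

Finally, the server samples $\hat Y^m$ from the law of a genuine output given $X^m$ and all the hash bits. If $\omega\in\mathcal R$, these are the true bits, and (H2) shows that $\hat Y^m$ is the true output. Otherwise each added bit has the correct conditional law to within $2^{-\ell}$, so $\hat Y^m$ is a fresh output. In both cases the server receives only a partly padded hash of $\hat Y^m$. ∎

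We next turn independent variables into a key. Let $S$, $(A_\Omega)_{|\Omega|=e}$ and $B$ be finite random variables. Assume that the law of $(S,(A_\Omega))$ does not depend on $\omega$, and that the $A_\Omega$ are independent given $S$. Write $A^\omega=(A_\Omega)_{\Omega\not\ni\omega}$. Let $\Theta_i$, $i\in\mathcal I$, be functions of $(S,A^\omega)$ satisfying
$$H(\Theta_{\mathcal J}|S,B)\ge r|\mathcal J|\qquad\text{for all }\mathcal J\subseteq\mathcal I.\tag{2}$$
The variables $B$ and $\Theta_i$ may depend on $\omega$, but the whole setup is assumed invariant under permutations of $[N]$.

**Lemma 3.** Suppose the server knows $S^m$ and all $A_\Omega^m$. Suppose the client knows $S^m$, $B^m$, and a hash of length $mr-m^{2/3}$ of each $\Theta_i^m$. Assume
$$v:=I(A^\omega;B|S)+r|\mathcal I|>0 .$$
Let the server hash each $A_\Omega^m$ to $mH(A_\Omega|S)-m^{2/3}$ bits. It can publish prefixes of these hashes from which the client recovers $(A^\omega)^m$ with negligible error. The unpublished suffixes with $\Omega\not\ni\omega$ have total length $mv-o(m)$.

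*Proof.* Let $\mathcal F$ be the family of $e$-sets avoiding $\omega$. For $\mathcal G\subseteq\mathcal F$ and $\mathcal J\subseteq\mathcal I$, define
$$\psi(\mathcal G,\mathcal J)=H(A^\omega|S,B,A_{\mathcal F\setminus\mathcal G},\Theta_{\mathcal I\setminus\mathcal J})-r|\mathcal J|,\qquad\varphi(\mathcal G)=\max_{\mathcal J}\psi(\mathcal G,\mathcal J).$$
Entropy is submodular, so $\psi$ is supermodular. Taking unions and intersections of maximizers shows that $\varphi$ is supermodular too. We have $\varphi(\emptyset)=0$, and (2) gives $\varphi(\mathcal F)=H(A^\omega|S,B)-r|\mathcal I|\ge0$.

Order $\mathcal F$ and take the successive increments of $\varphi$. By supermodularity, their sum over any $\mathcal G$ is at least $\varphi(\mathcal G)$, with equality for $\mathcal F$. The permutations fixing $\omega$ preserve $\varphi$ and act transitively on $\mathcal F$. Averaging over them gives
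$$\varphi(\mathcal G)\le\gamma|\mathcal G|,\qquad\gamma=\varphi(\mathcal F)/|\mathcal F| .$$

Publish $m\gamma+m^{3/4}$ bits of each hash. The client searches for a candidate that matches all its hashes and whose conditional log-likelihoods, for every conditioning in $\psi$, are within $m^{2/3}$ of their means. The true sequence qualifies except with negligible probability.

Consider the candidates that differ from the truth exactly in the coordinates $\mathcal G\ne\emptyset$ and $\mathcal J$. The expected number that qualify is at most
$$2^{\,m\psi(\mathcal G,\mathcal J)-|\mathcal G|(m\gamma+m^{3/4})+O(m^{2/3})},$$
which is negligible. The suffixes have total length $m[H(A^\omega|S)-\varphi(\mathcal F)]-o(m)=mv-o(m)$. ∎

The following lemma is where connectivity is used.

**Lemma 4.** There is an integer $L\ge2$ with the following property. Let $X\sim P$, and let $Y_0,\dots,Y_L$ be conditionally independent outputs of $W$ on input $X$. There are finite random variables $J$ and $A=(A_1,\dots,A_L)$, jointly distributed with them, such that:

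(a) $A_1,\dots,A_L$ are independent given $J$;

(b) $Y_0$ is a function of $(J,A)$, and for $v\in[L]$, $Y_v$ is a function of $(J,A_{-v})$, where $A_{-v}$ omits $A_v$;

(c) $J$ is independent of $X$ and of each single $Y_v$, and $I(J;X,Y_0,\dots,Y_L)\le I(X;Y_1|Y_0)$;

(d) $s:=I(X;Y'|J,A)>0$, where $Y'$ is a fresh output of $W$ on input $X$.

*Proof.* See Appendix A.

### B. Coding scheme

Fix integers $e,e_0$ with $1\le e$ and $Le\le e_0\le N/2$. Partition $[N]$ into sets $\mathcal R_1,\dots,\mathcal R_L$ of size $e$, a possibly empty set $\mathcal R_0$ of size $e_0-Le$, and a set $\mathcal O$ of size $N-e_0$. For $0\le v\le L$, put
$$\Omega_v=(\mathcal R_1\cup\dots\cup\mathcal R_L)\setminus\mathcal R_v .$$
A *round* has $N!$ blocks of length $m=n/N!$. Each block uses the image of this partition under a different permutation of $[N]$.

**Algorithm 1 (one round).**

1. In each block, the server sends $X^m$, i.i.d. with law $P$.
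2. In each block and for $v=0,\dots,L$, apply Lemma 2 with $(\mathcal R_v,\Omega_v)$. The server obtains $Y_v^m$.
3. For each position, the server samples $(J,A)$ given $(X,Y_0,\dots,Y_L)$ according to Lemma 4, and publishes $J$.
4. Apply Lemma 3, with one letter consisting of one position from every block. Here $S$ collects the variables $J$, and $B$ collects the client's outputs. The variable $A_\Omega$ collects the $A_v$, $v\in[L]$, from all blocks in which $\mathcal R_v=\Omega$. The $\Theta_i$ are the variables $Y_v$ from all blocks in which $\omega\notin\mathcal R_v\cup\Omega_v$. The suffixes form an $e$-key.
5. In each block, the server hashes $X^m$ to $mH(X|J,A)-m^{2/3}$ bits and publishes the first $mH(X|J,A,Y')+m^{2/3}$. It assigns the remaining bits to the set $[N]\setminus\mathcal O$. These strings form an $e_0$-key.

By symmetry, the pads in Step 2 form an $Le$-key and an $(L-1)e$-key. By Lemma 1, both can be taken from a single $Le$-key.

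We check (2). The blocks are independent, so it suffices to treat one block, and only blocks with $\omega\in\mathcal R_0\cup\mathcal O$ contribute. The client's output $B$ is then $Y_0$ or a fresh output $Y'$. For a nonempty set $\mathcal J$ of the other candidates, property (c) gives
$$H(Y_{\mathcal J}|J,B)=r|\mathcal J|+I(X;Y_{\mathcal J}|B)-I(J;Y_{\mathcal J}|B)\ge r|\mathcal J| .$$
Thus the client recovers its strings in Step 4. In a block with $\omega\in\mathcal O$ it now knows $(J,A)^m$, so (H2) gives it the string of Step 5.

### C. Client privacy

By Lemma 2, for every $\omega$ the server's variables $(X,Y_0,\dots,Y_L)$ are i.i.d. with law $P\times W^{\otimes(L+1)}$ and independent of its earlier view, up to negligible error. The rest of its view in Step 2 can be simulated without $\omega$. The client sends nothing afterwards. Hence the law of the server's view does not depend on $\omega$, up to negligible error.

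### D. Server privacy

Fix $\omega$. Give the client all variables $J$, all of $A^\omega$, its own outputs, and the inputs $X^m$ of the blocks with $\omega\in\mathcal O$. Call this information $E$. By Lemma 2 and property (b), the client's observations in the round can be simulated from $E$, its earlier view, the hash functions, and the published prefixes of the hashes whose suffixes must stay hidden. It suffices to show that these entire hashes are jointly uniform given $E$ and the hash functions.

In a block with $\omega\notin\mathcal O$, the part of $E$ from that block is a function of $(J,A)^m$. By (H1), the Step 5 hashes of these blocks are jointly uniform, even given $E$ and all the variables $A$.

A block contributes to some $A_\Omega$ with $\omega\in\Omega$ only if $\omega\in\mathcal R_v$ for some $v\in[L]$. It then contributes $A_v$, and by (b) its part of $E$ is equivalent to $(J,A_{-v})^m$. By (a), conditioning on $E$ therefore leaves these $A_\Omega$ independent, with the same laws as under conditioning on $S$ alone. By (H1), their Step 4 hashes are jointly uniform as well.

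### E. Achievable rate

The table counts, per channel use of a block, the key bits known to the client. The third column is the block's contribution to $v$ in Lemma 3, computed using (b) and (c).

| Location of $\omega$ | Consumed | New $e$-key | New $e_0$-key |
|---|---|---|---|
| $\mathcal R_v$, $v\in[L]$ | $r$ | $H(Y)$ | $0$ |
| $\mathcal R_0$ | $(L+1)r$ | $H(Y)+Lr$ | $0$ |
| $\mathcal O$ | $(L+1)r$ | $I(A;Y'\mid J)+(L+1)r$ | $s$ |

Since $J$ is independent of $X$, we have $I(A;Y'|J)+s=I(X;Y)$. The net gain in every row is therefore exactly $I(X;Y)$. In every row, the new $e$-key is also at least as large as what was consumed.

The round consumes an $Le$-key but returns mostly an $e$-key, which is weaker. The small $e_0$-key lets us restore the stronger key.

**Lemma 5.** Let $N>e_0>e_1>\dots>e_T=1$ and $c>0$. Suppose that for each $t\in[T]$ there is a round of $\Theta(n)$ channel uses which:

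- consumes an $e_{t-1}$-key of size less than $c$;
- returns an $e_t$-key at least as large as the one consumed, and an $e_0$-key of size at least $c/T$;
- has a net gain of $R$ key bits known to the client per channel use.

Then every rate below $R$ is achievable for $(N-1)$-out-of-$N$ OT, with negligible errors.

*Proof.* Use the auxiliary OT to create an $e_0$-key of size $c$, called the stock, with $O(n)$ channel uses. Run rounds $1,\dots,T$. After round $t$, set the new $e_0$-key aside, convert the unused stock to an $e_t$-key by Lemma 1, and add the new $e_t$-key to it. The stock always has size at least $c$, so every round can be run.

After round $T$, the keys set aside have total size at least $c$. Keep size $c$ as a new stock and convert everything else to a $1$-key. This cycle restores the initial stock and outputs $R$ bits per channel use.

Repeating the cycle a large constant number of times makes the initial cost an arbitrarily small fraction of the total. The $o(n)$ shortfalls do not matter, because each round consumes strictly less than $c$. ∎

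To prove Proposition 1, take
$$c=(L+2)r,\qquad T=\lceil2c/s\rceil,\qquad e_t=L^{T-t},\qquad N\ge2L^T .$$
Here $r>0$, since the support of $P$ contains confusable inputs with distinct rows. Algorithm 1 with $e=e_t$ consumes an $e_{t-1}$-key of size at most $(L+1)r<c$. It returns an $e_0$-key of size $(1-e_0/N)s\ge s/2\ge c/T$. Lemma 5 applies with $R=I(X;Y)$. ∎

Proposition 1 and (1) give the limit in Theorem 1 and part (i).

## V. Converse of Theorem 1

### A. Proof of Theorem 2

Let $\lambda=K/(N-K)$. Generate $Q_t$ from each $X_t$ through the test channel, independently and unseen by either party. Put $E=(\Pi,Q^n)$.

**Lemma 6.** We have
$$I(\mathsf S;\mathsf C|E)\le\sum_tI(X_t;Y_t|Q_t),\qquad I(\mathsf S;Q^n|\mathsf C,\Pi)\le\sum_tI(X_t;Q_t|Y_t).$$

*Proof.* Follow the first quantity through the protocol, using only the messages, outputs and variables $Q_t$ generated so far. It starts at zero. A public message does not increase it, because the message is a function of one party's data and the transcript. Conditioning on $Q_t$ does not increase it either, because $Q_t$ is generated from $\mathsf S$ and the transcript. Adding $Y_t$ to the client's data then increases it by at most $H(Y_t|Q_t)-H(Y_t|X_t)=I(X_t;Y_t|Q_t)$.

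The second quantity is at most $H(Q^n|Y^n)-H(Q^n|X^n)$, which is at most $\sum_tI(X_t;Q_t|Y_t)$. ∎

Fano's inequality and server privacy give
$$H(F_{\mathcal Z}|E,\mathcal Z)\le I(\mathsf S;\mathsf C|E)+o(n),\tag{3}$$
$$H(F_{\mathcal Z^c}|F_{\mathcal Z},E,\mathcal Z)\ge H(F_{\mathcal Z^c}|\mathsf C,E)-o(n)\ge(N-K)k-I(\mathsf S;Q^n|\mathsf C,\Pi)-o(n).\tag{4}$$

By client privacy and Pinsker's inequality, $\mathcal Z$ is independent of $(F_{[N]},E)$ up to variational distance $o(1)$. Making them exactly independent changes the left sides of (3) and (4) by $o(n)$. Han's inequality [14] says that the average of $H(F_{\mathcal A}|E)$ over $K$-sets $\mathcal A$ is at least $\frac KNH(F_{[N]}|E)$. Hence
$$H(F_{\mathcal Z}|E,\mathcal Z)\ge\lambda H(F_{\mathcal Z^c}|F_{\mathcal Z},E,\mathcal Z)-o(n).$$
Combining this with (3), (4) and Lemma 6 yields
$$Kk\le\sum_t\big[I(X_t;Y_t|Q_t)+\lambda I(X_t;Q_t|Y_t)\big]+o(n),$$
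which proves the general bound.

For (1), take $Q=X$, and then take $Q=G$, the connected component containing $X$. The variable $G$ is a function of $Y$, and $I(X;Y|G)\le C_*$. ∎

### B. Proof of Theorem 1(ii)

Consider a connected component with Shannon capacity $C_*$. By concavity, the union of the supports of its capacity-achieving distributions is itself such a support. By hypothesis, this union splits into at least two connected pieces.

Let $G'$ record $G$ and the piece containing $X$, with an arbitrary piece label for inputs outside these unions. Let $Q=(1,G')$ with probability $\tau$, and $Q=(0,G)$ otherwise. The expression in Theorem 2 becomes $(1-\tau)a(P)+\tau b(P)$, where
$$a(P)=I(X;Y|G)\le C_*,\qquad b(P)=I(X;Y|G')+\lambda H(G'|Y).$$

Suppose $a(P)=C_*$. Then each conditional law of $X$ given $G$ attains $C_*$, so $G'$ is almost surely a function of $Y$. The capacity-achieving output law of a component is unique, so each of its pieces has positive conditional probability. Thus $b(P)=C_*-H(G'|G)<C_*$.

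It follows that $a$ is bounded away from $C_*$ on the compact set $\{b\ge C_*\}$. For small $\tau>0$, the continuous function $(1-\tau)a+\tau b$ is then below $C_*$ everywhere, and so is its maximum. ∎

## VI. Concluding Remarks

Erasure symbols are not needed for OT at the Shannon capacity. A connected capacity-achieving input suffices, provided the client requests all but one of sufficiently many files.

Our exact results concern $K=N-1$. For other $K$ we obtain matching bounds only as $K/N\to0$ or $1$, so the BEC achievability result of [1] at intermediate ratios is not a special case of ours. We do not know the least valid $N_0(W)$, or whether Theorem 1(i) holds for $K=N-2$.

## Appendix A. Proof of Lemma 4

**Step 1: a slowly varying representation of $X$.** We find independent bits $b=(b_1,\dots,b_d)$ and a function $f$ such that $f(b)\sim P$, and flipping one bit changes $f(b)$ to an equal or confusable input.

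Choose a walk $x_0,\dots,x_z$ in the confusability graph that visits exactly the support of $P$. Choose weights $p_j>0$ with $\sum_{j:x_j=x}p_j=P(x)$. Let $\Sigma$ be a sum of enough fair bits that each of its values has probability below $\frac12\min_jp_j$. For $j\in[z]$, choose an integer $t_j$ and an independent, possibly constant, bit $\delta_j$ with
$$\mathbb P[\Sigma+\delta_j\ge t_j]=p_j+\dots+p_z .$$
Then $t_{j+1}\ge t_j+2$, since otherwise $p_j\le\mathbb P[\Sigma\in\{t_j-1,t_j\}]<p_j$.

The events $\{\Sigma+\delta_j\ge t_j\}$ are therefore nested, and flipping one fair bit or one $\delta_j$ changes at most one of them. Set $f=x_i$ when exactly $i$ of them occur. Discard constant bits, so that every value of $b$ has positive probability.

**Step 2: outputs that each ignore one variable.** Let $M$ be large. Constants below do not depend on $M$.

For each $i\in[d]$, take a family of $M$ triples of independent Bernoulli$(q_i)$ variables. Call a triple *full* if all its entries are $1$. Realize $b_i$ as the indicator that family $i$ has a full triple, by choosing $(1-q_i^3)^M=\mathbb P[b_i=0]$. Then $q_i=O(M^{-1/3})$. Denote all these variables by $a_1,\dots,a_\ell$, where $\ell=3dM$.

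An index $u$ in family $i$ is *pivotal* if the other two entries of its triple are $1$ and no other triple of that family is full. This event is determined by $a_{-u}$. Define an output $\tilde Y_u$ as follows.

- If $u$ is pivotal, then $a_{-u}$ determines $b$ except for $b_i$. Let $\tilde Y_u$ be a fixed output $y=y(i,b_{-i})$ that is possible under both resulting values of $f$.
- Otherwise $a_{-u}$ determines $b$. Using an independent finite random variable $\xi_u$, draw $\tilde Y_u$ from the distribution $W_u(\cdot|b)$ defined by
$$W(\cdot|f(b))=\pi\mathbf 1_y+(1-\pi)W_u(\cdot|b),\qquad\pi=\mathbb P[u\text{ pivotal}\mid b].$$

We have $\pi\le q_i^2/\mathbb P[b]=O(M^{-2/3})$. So for large $M$, $W_u(\cdot|b)$ is a distribution with the same support as $W(\cdot|f(b))$, and their ratio is $1+O(M^{-2/3})$.

Let $\mu_x$ be the law of $(\tilde Y_1,\dots,\tilde Y_\ell)$ given $f(b)=x$, and let $\nu_x=W(\cdot|x)^{\otimes\ell}$. Each marginal of $\mu_x$ is $W(\cdot|x)$. The laws $\mu_x$ and $\nu_x$ have the same support, because for every $b$ there is positive probability that no index is pivotal. We claim that
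$$\sum_xP(x)D(\mu_x\|\nu_x)=O(M^{-1/3}).\tag{5}$$

By convexity, we may condition on the numbers $\sigma_1,\dots,\sigma_d$ of full triples. These determine $b$ and $x=f(b)$, and given them the families are independent.

In family $i$, the set $\mathcal T$ of full triples is a uniform $\sigma_i$-subset. Given $\mathcal T$, the outputs of different triples are independent. With respect to $W(\cdot|x)^{\otimes3}$, a full triple has a bounded output density $g_1$. Any other triple has output density $g_0=1+O(M^{-2/3})$, since it contains two ones with probability $O(q_i^2)$. Both densities have mean one, so their inner products satisfy
$$\langle g_0,g_0\rangle=1+O(M^{-4/3}),\qquad\langle g_0,g_1\rangle=1+O(M^{-2/3}),\qquad\langle g_1,g_1\rangle\le C$$
for some constant $C\ge1$.

Let $\mathcal T'$ be an independent copy of $\mathcal T$. The second moment of the family's output density is at most
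$$\big(1+O(M^{-4/3})\big)^M\big(1+O(M^{-2/3})\big)^{2\sigma_i}\,\mathbb E\,C^{|\mathcal T\cap\mathcal T'|}.$$
For fixed $\mathcal T$, the last factor equals
$$\sum_{\mathcal U\subseteq\mathcal T}(C-1)^{|\mathcal U|}\,\mathbb P[\mathcal U\subseteq\mathcal T']\le(1+C\sigma_i/M)^{\sigma_i}.$$
Divergence is at most the logarithm of the second moment, and hence is $O((1+\sigma_i^2)M^{-1/3})$. Since $\sigma_i$ is binomial with bounded mean, averaging proves (5).

The support of $P$ contains distinct inputs $x,x'$ with a common output $y^*$. Their rows differ, so $I(X;Y_1|Y_0)>0$. Fix $M$ so that the left side of (5) is smaller than $I(X;Y_1|Y_0)$.

**Step 3: exact selection.** Let $L=\ell L'$, and divide $Y_1,\dots,Y_L$ into $L'$ groups of $\ell$ outputs. Given $X=x$, the groups are i.i.d. with law $\nu_x$. Let $\mathcal E$ be the event that every point of the support of $\nu_x$ occurs among them. With all probabilities conditional on $X=x$, define $\mu'_x$ by
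$$\mu_x=\mathbb P[\mathcal E]\,\mu_x'+\mathbb P[\mathcal E^c,\ \text{first group}=\cdot\,].$$
As $L'\to\infty$, $\mu'_x\to\mu_x$. Since $\mu_x$ and $\nu_x$ have the same support, $\mu'_x$ is a distribution for large $L'$.

On $\mathcal E$, draw a point from $\mu'_x$ and let $J$ be uniform among the groups equal to that point. On $\mathcal E^c$, let $J$ be uniform on $[L']$.

By symmetry, $J$ is uniform and independent of $(X,Y_0)$. Given $X=x$ and $J=j$, group $j$ has law exactly $\mu_x$. An output $Y_v$ in group $j$ therefore has law $W(\cdot|x)$ given $X=x$ and $J=j$. Its law given $X=x$ and $J=j'$ is the same for all $j'\ne j$, and so must also be $W(\cdot|x)$. Thus $J$ is independent of each $Y_v$.

Let $\hat\nu$ be the empirical distribution of the groups. Then
$$I(J;X,Y_0,\dots,Y_L)=\mathbb E\big[\mathbf 1_{\mathcal E}\,D(\mu'_X\|\hat\nu)\big].$$
On $\mathcal E$ the divergence is at most $\log L'$, and $\hat\nu$ concentrates exponentially around $\nu_X$. The expectation therefore tends to the left side of (5). This proves (c) for large $L'$.

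**Step 4: the components.** Given $J=j$, the pair consisting of $X$ and group $j$ has the law of $(f(b),\tilde Y)$. We may thus realize it through independent variables $a_u,\xi_u$ as in Step 2. The remaining outputs, including $Y_0$, can be generated from this pair and one more independent finite variable $\xi_0$.

To the $u$-th index of group $j$, assign the component $(a_u,\xi_{u+1})$, with $\xi_{\ell+1}=\xi_1$. Append $\xi_0$ to the first of these components. Assign constant components to all indices outside group $j$. Properties (a) and (b) follow.

Finally, resample $A$ from its conditional law given $(J,Y_0,\dots,Y_L)$, independently of $X$. This preserves the laws of $(J,A,Y_0,\dots,Y_L)$ and of $(X,J,Y_0,\dots,Y_L)$, and hence (a)–(c).

The posterior of $X$ given $(J,A)$ now equals its posterior given $(J,Y_0,\dots,Y_L)$. When all outputs equal $y^*$, the index $J$ is uniform under both $x$ and $x'$, so this posterior is positive on both inputs. That event has positive probability and the two rows differ, which proves (d). ∎

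## Appendix B. Proof of Theorem 3

The upper bounds are (1). For achievability we build a 1-out-of-$D$ scheme and then give two reductions.

### A. A 1-out-of-$D$ scheme

Assume $H_*>0$, so that the auxiliary OT exists, and let $P$ attain $H_*$. Here $\omega\in[D]$ denotes the requested index. For each $v\in[D]$, apply Lemma 2 with $\mathcal R=\{v\}$ and $\Omega=\emptyset$; that lemma does not require $P$ to be connected. Pad file $v$ with a new hash of $Y_v^m$ of length $mR_D-m^{2/3}$, where
$$R_D=\frac{H(Y_2,\dots,Y_D|Y_1)}{D-1}-r=\frac{H_*-H(X|Y_1,\dots,Y_D)}{D-1}.$$

Lemma 2 gives correctness and client privacy. By exchangeability and Han's inequality, $H(Y_{\mathcal J}|Y_\omega)\ge|\mathcal J|(r+R_D)$ whenever $\omega\notin\mathcal J$. So (H1) gives server privacy. For the BSC and $D=2$, this is the rate obtained in [6].

The rows of $W$ are distinct, so $X$ can be estimated from $D$ outputs with exponentially small error. Fano's inequality gives $(D-1)R_D=H_*-O(2^{-cD})$, which proves the claim for $K=1$.

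### B. Reductions

Run a base OT on $D$ independent uniform packets once for each tuple $(j_1,\dots,j_D)\in[N]^D$. Assign the $i$-th packet of that run to file $j_i$. Each file receives $M=DN^{D-1}$ packets, which we view as elements of a large binary field.

Suppose the client misses $\alpha M$ packets of each requested file and $\alpha'M$ packets of each other file, with $\alpha<\alpha'$. For each file, the server multiplies the packets by an $\alpha'M\times M$ Vandermonde matrix with distinct nodes. It publishes the first $\alpha M$ symbols and uses the rest as a pad.

For a requested file, the published symbols determine the missing packets. For any other file, all $\alpha'M$ symbols are uniform given the known packets. Client privacy is inherited from the base OT. The number of runs is constant, so errors remain negligible. The scheme delivers $\rho D(\alpha'-\alpha)$ packets per run.

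*Part (i).* Use the $(D-1)$-out-of-$D$ OT of Proposition 1 for a connected $P$. The client omits the first position with $j_i\notin\mathcal Z$, or position $1$ if there is none. By symmetry among the requested files and among the others,
$$D\rho\,\alpha=\rho^D,\qquad D(1-\rho)\alpha'=1-\rho^D .$$
The scheme delivers $\rho+\dots+\rho^{D-1}$ packets per run, where the base OT delivers $D-1$. Hence $C_{K,N}\ge\rho^DI(X;Y)$, with $D$ depending only on $P$ and $W$. Choosing $P$ to approach or attain $C_*$ proves (i).

*Part (ii).* Use the 1-out-of-$D$ scheme. The client takes the first position with $j_i\in\mathcal Z$, or position $1$ if there is none. Now
$$D\rho(1-\alpha)=1-(1-\rho)^D,\qquad D(1-\alpha')=(1-\rho)^{D-1}.$$
Therefore
$$C_{K,N}\ge\big(1-(1-\rho)^{D-1}\big)R_D\ge\rho(1-D\rho)\big(H_*-O(2^{-cD})\big).$$
Taking $D=\lceil c^{-1}\log(1/\rho)\rceil$ proves (ii). ∎

## Appendix C. Proof of Theorem 4

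### A. Coding scheme

Fix $\ell\ge2$. One letter consists of $2\ell$ channel uses. The server draws independent uniform bits $U=(U_1,\dots,U_\ell)$ and $V=(V_2,\dots,V_\ell)$, sets $V_1=V_{\ell+1}=0$, and sends
$$X_{2i-1}=U_i\oplus V_i,\qquad X_{2i}=U_i\oplus V_{i+1}.$$
Let $Y$ denote the $2\ell$ outputs.

Each bit of $U$ or $V$ enters exactly two channel uses. Call it *erased* if the two noise bits differ, which has probability $\beta$. Given $(V,Y)$, one can tell which bits of $U$ are erased. These erasures are independent, and the erased bits are uniform given $(V,Y)$ and the other bits of $U$. The same holds with $U$ and $V$ exchanged.

Put $s=1-2h(p)+h(\beta)$. Then
$$I(U;Y|V)=\ell s,\qquad H(V|Y)\le(\ell-1)h(\beta),\qquad I(U,V;Y)\ge2\ell(1-h(p))-1.\tag{6}$$
The second relation holds because $V$ is determined by $\ell-1$ parities $X_{2i-1}\oplus X_{2i}$, each seen through a BSC with crossover probability $\beta$. The third follows from $H(Y)\ge H(U,V)=2\ell-1$.

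Let $e_t=g^{T-t}$ and $N\ge(g+1)e_0$. Round $t$ has one block of $m$ letters for each $e_{t-1}$-subset $\mathcal R\subset[N]$.

**Algorithm 2 (round $t$).**

1. In each block, the server transmits the letters. It then sends a hash of $V^m$ of length $mH(V|Y)+m^{2/3}$, padded with $\kappa_{\mathcal R}$. If $\omega\notin\mathcal R$, the client decodes $V^m$.
2. The client publicly labels each bit of $U^m$ with an independent uniform $e_0$-subset of $[N]\setminus\mathcal R$. It couples the labels to the erasures so that a label contains $\omega$ only if the bit is erased. This is possible because $e_0/(N-e_{t-1})\le1/g\le\beta$.
3. Apply Lemma 3 across the blocks, with $\mathcal I=\emptyset$. Here $S$ consists of the labels, $A_\Omega$ of the bits of $U$ labeled $\Omega$, and $B$ of the outputs and the decoded bits. This gives an $e_0$-key. In blocks with $\omega\in\mathcal R$, the client now knows $U^m$.
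4. The client publicly labels each bit of $V^m$ with an independent uniform $e_t$-subset of $\mathcal R$, which contains $\omega$ only if the bit is erased. This is possible because $e_t/e_{t-1}=1/g\le\beta$.
5. Apply Lemma 3 in the same way to the bits of $V$. This gives an $e_t$-key.

### B. Coding scheme analysis

Decoding errors are negligible, so we may assume that the labels are computed from the true erasures. In each block only one of the two sets of labels depends on the noise. For every $\omega$, the labels are thus independent, uniform and independent of $(U,V)^m$. This gives client privacy.

The bits whose labels contain $\omega$ are jointly uniform given the labels, the outputs and all other bits. If $\omega\in\mathcal R$, the message in Step 1 is padded with a hidden string. If $\omega\notin\mathcal R$, it involves none of these bits. Hence (H1) gives server privacy.

Per letter, the key bits known to the client are as follows.

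| Block | Consumed | New $e_t$-key | New $e_0$-key |
|---|---|---|---|
| $\omega\notin\mathcal R$ | $H(V\mid Y)$ | $H(V)$ | $I(U;Y\mid V)$ |
| $\omega\in\mathcal R$ | $0$ | $I(V;Y\mid U)$ | $I(U;Y)$ |

The labels do not change these mutual informations, because they are independent of $(U,V)$ and are generated from the client's side information. The net gain is $I(U,V;Y)$ in both rows.

Choose $m$ so that the blocks with $\omega\notin\mathcal R$ contain $n$ letters in total, and set $c=\ell h(\beta)$. By (6), the round consumes less than $c$ and returns an $e_0$-key of size at least $\ell s\ge c/T$. Lemma 5 gives
$$C_{N-1,N}\ge1-h(p)-\frac1{2\ell}.$$
The condition on $N$ does not involve $\ell$. Letting $\ell\to\infty$ and using (1) gives $C_{N-1,N}=1-h(p)$.

### C. Converse

In Theorem 2, let the test channel be a BSC with crossover probability $q$. The expression being maximized is concave in $P$ and symmetric in the two inputs, so the uniform input maximizes it. With $\lambda=K/(N-K)$, its value is
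$$1-h(p)+\lambda I(Q;X)-(1+\lambda)I(Q;Y).$$
As $q\to1/2$, the ratio $I(Q;Y)/I(Q;X)$ tends to $(1-2p)^2$. If $(1-2p)^2>\lambda/(1+\lambda)=K/N$, the bound is therefore below $1-h(p)$ for some $q$. ∎
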